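# Lossless Distributed Kalman Filtering: Scalar Messages and the Stability Threshold under Independent Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $m$ sensors estimates the $n$-dimensional state of a linear Gaussian system, with one exchange per sample. An estimator is *lossless* if the local estimates average to the steady-state Kalman estimate at every instant. Yan, Yang, Mo and You obtained a stable lossless estimator with message size $\min(m,n)$, provided the product of the unstable eigenvalues is below a bound set by the graph Laplacian. We show that on any known connected undirected graph, a periodic linear estimator achieves this with scalar messages and no spectral condition.

When links fail independently, in both directions at once, the estimator remains lossless. It is stable if $\rho^2p_e<1$ along a spanning tree, where $\rho$ is the spectral radius of the system and $p_e$ is the failure probability of link $e$. For $0<p_e<1$, we then identify the threshold $\Theta$ for all algorithms, as a limit of least-squares problems that involve only the network. If $\rho^2<\Theta$, one scalar per message, accompanied by a log of link states, suffices. If $\rho^2>\Theta$, then for positive definite covariances and almost every measurement matrix, no lossless estimator is stable, even a nonlinear one with unlimited messages. We bound $\Theta$ on every graph and evaluate it on trees and on complete graphs with identical links.

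## I. Introduction

The Kalman filter is the natural benchmark for state estimation in a sensor network, but it needs all measurements in one place. A basic question is how much of it can be reproduced when each sensor talks only to its neighbors, once per sample.

Building on [2], Yan *et al.* [1] split the steady-state filter into local filters and fuse them with the synchronization protocol of [3]. Their local estimates average exactly to the Kalman estimate, and their messages have size $\min(m,n)$. The error covariance is bounded if

$$
\prod_j|\lambda_j^u(A)|<\frac{1+\mu_2/\mu_m}{1-\mu_2/\mu_m},\tag{1}
$$

where $\lambda_j^u(A)$ are the unstable eigenvalues of the system and $\mu_2,\mu_m$ are the extreme nonzero Laplacian eigenvalues [1, Theorems 2 and 3]. The protocol of [4] replaces the eigenratio by its square root. Yan, Mo and Ishii [5] add event triggering and lower the message size to the rank of the Kalman gain, still under (1). For unreliable links, [1, Theorem 4] assumes that a mean-square synchronizing protocol is available. Conditions for particular linear protocols can be found in [6].

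More is known when the Kalman estimate need not be reproduced. The observers of [7], [8] exchange state estimates and need no eigenratio condition; see [9] for a recent comparison of designs. Over erasure networks, stable estimation is governed by the probability that a whole cut fails [10], [11]. The same quantity gives the rate at which consensus converges in probability [12]. These results do not say when a stable *lossless* estimator exists, and we shall see that the cut probability is in general not the answer.

As in [1], our estimators first process the measurements locally and then fuse the results. The contributions are as follows.

1. On reliable links, we remove (1) and reduce the message size to one. The same periodic estimator tolerates independent link failures under a spanning-tree condition, and its asymptotic error covariance can be computed exactly. (Theorem 1, Corollary 1)
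2. For failure probabilities in $(0,1)$, the condition $\rho^2<\Theta$ is sufficient for a stable lossless estimator to exist. For nondegenerate noise and a generic measurement matrix, $\rho^2\le\Theta$ is necessary, whatever the algorithm. (Theorem 2)
3. We bound $\Theta$ by the strength of the graph. The estimator in 1) attains the threshold on trees. With identical links, it does so up to a factor $1+O(p)$ on every triangle-free graph. (Proposition 1, Theorem 3)

*Notations:* $\mathbf 1_U$ is the indicator vector of $U$, $\delta_j$ is the $j$th basis vector, and $\Pi=\mathbf 1\mathbf 1^\top/m$. The Euclidean and induced norms are $\|\cdot\|$, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ for random $X$. The letter $c$ denotes positive constants that do not depend on time and may change between lines.

Section II states the problem and Section III decomposes the filter. Section IV gives the scalar-message estimator and Section V the threshold. Section VI contains an example and Section VII concludes. The longer proofs are in the appendices.

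## II. Problem Formulation

Consider

$$
x(k+1)=Ax(k)+w(k),\qquad y_i(k)=C_ix(k)+v_i(k),\tag{2}
$$

with $x(k)\in\mathbb R^n$ and scalar measurements $y_i(k)$, $k\ge1$, $i\in\mathcal V=\{1,\dots,m\}$, $m\ge2$. Stacking gives $y(k)=Cx(k)+v(k)$. The noises $w(k)\sim\mathcal N(0,Q)$ and $v(k)\sim\mathcal N(0,R)$ are white and independent of each other and of $x(0)$. The pair $(A,C)$ is observable, and $\rho$ is the spectral radius of $A$.

### A. Preliminaries: the steady-state filter

The centralized filter, with gain $K=[K_1,\dots,K_m]$, is

$$
\hat x(k+1)=M\hat x(k)+Ky(k+1),\qquad M=A-KCA,\qquad \hat x(0)=0.\tag{3}
$$

As in [1], $M$ is Schur stable and the filter starts in steady state. Thus $x(0)\sim\mathcal N(0,P)$, where $P$ is the constant covariance of $\hat x(k)-x(k)$.

### B. The network

The sensors form a connected simple undirected graph $(\mathcal V,\mathcal E)$. The graph and the model are known at design time. Round $k$ takes place between instants $k$ and $k+1$.

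In round $k$, link $e$ either works in both directions ($\gamma_e(k)=1$) or fails in both ($\gamma_e(k)=0$). Its endpoints learn $\gamma_e(k)$ after transmitting. The link states are independent across links and rounds, and independent of the system. Link $e$ fails with probability $p_e<1$, and $q_e=1-p_e$. Reliable links correspond to $p_e=0$.

In a *distributed estimator*, each message and each estimate $\breve x_i(k)$ is a measurable function of the measurements, messages and link states that the sensor has seen so far. The estimator is

- *lossless* if $\frac1m\sum_i\breve x_i(k)=\hat x(k)$ almost surely for every $k$;
- *stable* if $\sup_k\mathbb E\|\breve x_i(k)-x(k)\|^2<\infty$ for every $i$.

A *cut* is a nonempty proper subset $U\subset\mathcal V$, and $\partial U$ is the set of links leaving it. With $\mathcal T$ ranging over spanning trees, put

$$
p_*=\min_{\mathcal T}\max_{e\in\mathcal T}p_e,\qquad p_{\rm cut}=\max_U\prod_{e\in\partial U}p_e.\tag{4}
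$$

## III. Decomposition of Kalman Filter

The idea of writing the filter as a sum of local systems with bounded inputs is due to [1]. The following version has a short proof. Let $N=n^2$.

**Lemma 1.** There are matrices $S,H$, where $S$ has spectral radius $\rho$, and vectors $\xi_i(k)\in\mathbb R^N$, linear in $y_i(1),\dots,y_i(k)$, such that

$$
\xi_i(k+1)=S\xi_i(k)+z_i(k),\qquad \xi_i(0)=0,\qquad \hat x(k)=H\sum_i\xi_i(k).\tag{5}
$$

For $k\ge n$, the $z_i(k)$ are outputs of a Schur stable system driven by $(w(k),v(k+1))$. In particular, $\sup_k\|z_i(k)\|_2<\infty$.

*Proof.* Let $\hat x_i(k+1)=M\hat x_i(k)+K_iy_i(k+1)$, with $\hat x_i(k)=0$ and $y_i(k)=0$ for $k\le0$. Then $\hat x=\sum_i\hat x_i$. Write $\det(sI-A)=\sum_{l=0}^n\chi_ls^{n-l}$ and $\zeta_i(k)=\sum_l\chi_l\hat x_i(k-l)$. We have

$$
\zeta_i(k+1)=M\zeta_i(k)+K_i\sum_{l=0}^n\chi_ly_i(k+1-l).
$$

For $k\ge n$, the Cayley–Hamilton theorem cancels the state in the last sum and leaves a fixed finite moving average of the noises. Take

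$$
\xi_i(k)=\operatorname{col}(\hat x_i(k),\dots,\hat x_i(k-n+1)),\qquad z_i(k)=\operatorname{col}(\zeta_i(k+1),0,\dots,0).
$$

Then (5) holds with $H=[I_n,0,\dots,0]$ and $S=S_0\otimes I_n$, where $S_0$ is the companion matrix with first row $-(\chi_1,\dots,\chi_n)$. ∎

Put $\bar\xi=\frac1m\sum_i\xi_i$. It now suffices to construct local vectors $\eta_i(k)$ with $\sum_i\eta_i=\sum_i\xi_i$ and $\|\eta_i-\bar\xi\|_2$ bounded. The estimates $\breve x_i=mH\eta_i$ are then lossless and stable.

## IV. Local Implementation with Scalar Messages

### A. Description of the estimator

We combine two familiar devices: passing partial sums along a tree [13], and spreading a vector over time with a Reed–Solomon code [14]. Temporal linear coding was used for remote estimation in [15]. An antisymmetric output rule makes the combination lossless.

Fix a spanning tree attaining $p_*$, and let $\mathcal N_i$ be the tree neighbors of $i$. Deleting a tree link $\{i,j\}$ leaves $i$ in a component $\mathcal V_{ij}$ of size $m_{ij}$. Both endpoints store a vector $g_{ij}$, which approximates $X_{ij}=\sum_{l\in\mathcal V_{ij}}\xi_l$, and likewise $g_{ji}$. These vectors start at zero.

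Let $\nu=N\max_i|\mathcal N_i|$ and divide the rounds into frames of length $L\ge\nu$. A link *passes* a frame if it works in at least $\nu$ of its rounds.

**Algorithm 1** (sensor $i$, frame $r=0,1,\dots$).

1. Update $\xi_i$ at every instant. At instant $rL$, form
$$\vartheta_{ij}=\xi_i(rL)+\sum_{l\in\mathcal N_i\setminus\{j\}}g_{li}(rL),\qquad j\in\mathcal N_i.$$
Stack these vectors, padded with zeros, into $\vartheta_i\in\mathbb R^\nu$.
2. In round $rL+t$, $0\le t<L$, broadcast the scalar
$$\Delta_i(rL+t)=[1,t,\dots,t^{\nu-1}]\,\vartheta_i.\tag{6}$$
3. For $j\in\mathcal N_i$, update $g_{ij}$, and symmetrically $g_{ji}$, by
$$g_{ij}(k+1)=\begin{cases}S^L\vartheta_{ij},&k+1=(r+1)L\text{ and }\{i,j\}\text{ passes},\\ Sg_{ij}(k),&\text{otherwise.}\end{cases}$$
4. At every instant, output $\breve x_i=mH\eta_i$, where
$$\eta_i=\xi_i+\frac1m\sum_{j\in\mathcal N_i}(m_{ij}g_{ji}-m_{ji}g_{ij}).\tag{7}$$

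Any $\nu$ of the values (6) determine $\vartheta_i$ through a Vandermonde system. Both endpoints know whether their link has passed. Step 3 is therefore implementable, and the two copies of $g_{ij}$ always agree.

### B. Performance analysis

**Theorem 1.** Algorithm 1 is lossless for every sequence of link states. If $\rho^2p_*<1$, it is stable for all sufficiently large $L$. On reliable links it is stable with $L=\nu$, for every $\rho$ and every connected graph.

*Proof.* Each tree link contributes opposite terms to (7) at its two ends. Hence $\sum_i\eta_i=\sum_i\xi_i$, which is losslessness.

If every $g_{ij}$ equaled $X_{ij}$, then $X_{ij}+X_{ji}=m\bar\xi$ would give $\eta_i=\xi_i+\sum_j(X_{ji}-m_{ji}\bar\xi)=\bar\xi$. So, with $\tilde g_{ij}=X_{ij}-g_{ij}$,

$$
\breve x_i-\hat x=H\sum_{j\in\mathcal N_i}(m_{ji}\tilde g_{ij}-m_{ij}\tilde g_{ji}).\tag{8}
$$

Let $\Gamma$ indicate that $\{i,j\}$ passes frame $r$. Since $X_{ij}=\xi_i+\sum_{l\in\mathcal N_i\setminus\{j\}}X_{li}$,

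$$
\begin{aligned}
\tilde g_{ij}(rL+L)={}&S^L\Big[(1-\Gamma)\tilde g_{ij}(rL)+\Gamma\sum_{l\in\mathcal N_i\setminus\{j\}}\tilde g_{li}(rL)\Big]\\
&+\sum_{t=0}^{L-1}S^{L-1-t}\sum_{l\in\mathcal V_{ij}}z_l(rL+t).
\end{aligned}\tag{9}
$$

A link that does not pass fails at least $L-\nu+1$ times. Therefore

$$
\|S^L\|^2\,\mathbb P(\Gamma=0)\le\kappa^2:=\|S^L\|^2\binom L{\nu-1}p_*^{L-\nu+1}.
$$

By Gelfand's formula, $\kappa<1$ for large $L$. If $p_*=0$, then $\kappa=0$ already for $L=\nu$. As $\Gamma$ is independent of $\tilde g_{ij}(rL)$, (9) gives

$$
\|\tilde g_{ij}(rL+L)\|_2\le\kappa\|\tilde g_{ij}(rL)\|_2+\|S^L\|\sum_{l\in\mathcal N_i\setminus\{j\}}\|\tilde g_{li}(rL)\|_2+c.
$$

Every term of the sum has $m_{li}<m_{ij}$. Induction on $m_{ij}$ shows that all errors are bounded at frame boundaries. Inside a frame, $\tilde g_{ij}$ follows $S$ with a bounded input for fewer than $L$ steps. Stability follows from (8). ∎

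**Corollary 1.** Suppose $\kappa<1$. Let $\bar\Sigma(k)$ be the covariance of the stacked vectors $\breve x_i(k)-\hat x(k)$. The stacked estimation errors have covariance $\bar\Sigma(k)+(\mathbf 1\mathbf 1^\top)\otimes P$. For each $0\le t<L$, the limit $\lim_r\bar\Sigma(rL+t)$ exists and is determined by the linear equation (10) below.

*Proof.* The Kalman error is independent of the measurements up to instant $k$ and of the link states. This gives the first claim.

Stack the $\tilde g_{ij}(rL)$ and the state of the stable system of Lemma 1 into $s(r)$. For $r\ge1$, (9) takes the form $s(r+1)=\mathcal A_rs(r)+\mathcal B\varpi(r)$. Here $\varpi(r)$ collects the noises of frame $r$, the $\mathcal A_r$ are i.i.d., and $\mathcal A_r,\varpi(r),s(r)$ are independent.

With $\varpi=0$, the preceding induction gives $\|s(r)\|_2\to0$ from any initial state. So the map $X\mapsto\mathbb E[\mathcal A_rX\mathcal A_r^\top]$ has spectral radius below one, and $\operatorname{cov}s(r)$ tends to the unique solution of

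$$
X=\mathbb E[\mathcal A_rX\mathcal A_r^\top]+\mathcal B\operatorname{cov}(\varpi)\mathcal B^\top.\tag{10}
$$

At instant $rL+t$, (8) is a fixed linear function of $s(r)$ and $\varpi(r)$. ∎

**Remark 1.** Unlike the estimator of [1], Algorithm 1 is periodic and uses a spanning tree. Long frames add delay, and we do not claim a smaller covariance in cases where (1) holds.

## V. Extension to Arbitrary Estimators

We now ask how far any estimator can go beyond Theorem 1. In this section and the appendices, $0<p_e<1$ for all $e$. Every finite pattern of link states thus has positive probability.

### A. The network constant

Say that $j$ *reaches* $i$ in $[s,t)$ if $i=j$, or if the links of some path from $j$ to $i$ work in strictly increasing rounds of $[s,t)$. Let $\pi(T)$ be the probability that some sensor fails to reach another in $[0,T)$. For $T\ge m-2$,

$$
\pi(T)\le m\binom T{m-2}p_{\rm cut}^{\,T-m+2}.\tag{11}
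$$

Indeed, if the set reached from $j$ is still proper, it has grown in at most $m-2$ rounds. In any round, a proper set stalls with conditional probability at most $p_{\rm cut}$.

The *log* $\mathcal H_i(t)$ is a set of link states, labelled by link and round. It starts empty. In round $t$, sensor $i$ adds the states of its own links, and adds $\mathcal H_j(t)$ for each working link $\{i,j\}$. Induction on $t$ gives three facts.

- **(L1)** $\mathcal H_i(t)$ determines whether $j$ reaches $i$ in $[s,t)$. If so, it determines $\mathcal H_j(s)$.
- **(L2)** The entries of $\mathcal H_i(t)$ from rounds $\ge s$ form the log of the network started at instant $s$. If the earlier rounds are fixed, these entries determine $\mathcal H_i(t)$.
- **(L3)** In any estimator, once all measurement values are fixed, everything that $i$ has seen by instant $t$ is a function of $\mathcal H_i(t)$.

A random vector $h\in\mathbb R^m$ is *local* with horizon $T$ if each $h_i$ is a function of $\mathcal H_i(T)$. A *sharing rule* with horizon $T$ is a random $m\times m$ matrix $W$ whose columns are local and sum to one, with $W_{ij}=0$ unless $j$ reaches $i$ in $[0,T)$. Negative entries are allowed. When all links fail, $W=I$. Define

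$$
J(T)=\min_W\mathbb E\|W-\Pi\|_F^2,\qquad \Theta=\Big(\limsup_{T\to\infty}J(T)^{1/T}\Big)^{-1}.\tag{12}
$$

Each $J(T)$ is the value of a finite least-squares problem that involves only the graph and the $p_e$.

**Proposition 1.** $1<1/p_*\le\Theta\le1/p_{\rm cut}$.

*Proof.* Root the tree of Section IV at $j$, and give $j$ a unit mass. Once a sensor has been reached along the tree, it hands each child the amount (size of the child's subtree)$/m$ at the first opportunity. This defines column $j$ of a sharing rule. The column is a probability vector, and it equals $\mathbf 1/m$ once all sensors are reached. Applying (11) to the tree gives $\Theta\ge1/p_*$.

If $\partial U$ fails throughout $[0,T)$, then $\mathbf 1_U-|U|\mathbf 1/m$ is a left eigenvector of $W-\Pi$ with eigenvalue one. Hence $J(T)\ge p_{\rm cut}^T$. ∎

### B. The stability threshold

Orient each link $e=\{i,j\}$, put $b_e=\delta_i-\delta_j$, and let $B$ have columns $b_e$. A *flow* is a family

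$$\psi_e(t)=\gamma_e(t)\phi_e(t),$$

where $\phi_e(t)$ is a real function of $(\mathcal H_i(t),\mathcal H_j(t))$. Both endpoints know $\psi_e(t)$ at instant $t+1$.

The next lemma says that a sum can be conserved only through flows. It is a quantitative relative of the coordinated attack argument [16].

**Lemma 2.** Let $h$ be local with horizon $T$, and let $\mathbf 1^\top h$ be constant. Let $h^0$ be the value of $h$ when all links fail. Then, for some flow $\psi$,

$$
h=h^0-\sum_{t<T}B\psi(t).
$$

*Proof.* Let $h^t$ be the value of $h$ when all links are made to fail from round $t$ on. Then $h_i^t$ is a function of $\mathcal H_i(t)$, and $h^T=h$.

Fix the rounds before $t$. Now $h_i^{t+1}$ is a multilinear polynomial in the $\gamma_e(t)$ with $e\ni i$, and its constant term is $h_i^t$. These polynomials have a constant sum. Two links share at most one endpoint, so a monomial of degree at least two can occur in only one of them. Its coefficient must therefore vanish.

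The monomial $\gamma_e(t)$ has opposite coefficients at the two ends of $e$, and so contributes a term $-\gamma_e(t)\phi_e(t)b_e$. The coefficient is found by letting only $e$ work in round $t$. It thus depends only on the two logs at instant $t$. Summing over $t$ completes the proof. ∎

The main technical step is that some cut is slow for *every* flow. This includes flows in which all sensors know in advance what must be moved, which sharing rules do not allow.

**Lemma 3.** For every $\theta>\Theta$, there are a cut $U$ and $c>0$ such that, for all $d\in\mathbb R^m$, all flows $\psi$ and all $T$,

$$
\mathbb E\Big\|d-\sum_{t<T}B\psi(t)\Big\|^2\ge c\,\theta^{-T}(\mathbf 1_U^\top d)^2.
$$

*Proof.* See Appendix A. ∎

For $R>0$, call the system *unbalanced* if, for every cut $U$, some eigenvector $u$ of $A$ with eigenvalue of modulus $\rho$ satisfies

$$
C^\top R^{-1}\Lambda_UCu\ne0,\qquad \Lambda_U=m\operatorname{diag}(\mathbf 1_U)-|U|I.\tag{13}
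$$

For any $A$ and $R>0$, this holds for almost every $C$. Indeed, the left side is polynomial in $C$, and it is nonzero when $C$ has a single nonzero row $C_j$ with $C_ju\ne0$.

**Theorem 2.** Let $0<p_e<1$ for all $e$.

1. If $\rho^2<\Theta$, there is a stable lossless estimator in which each sensor broadcasts its log and one real number per round. For fixed link states, the estimator is linear in the measurements.
2. Suppose $\rho^2>\Theta$, $R>0$, $P>0$, and the system is unbalanced. Then no lossless estimator is stable. More precisely, for each $\theta\in(\Theta,\rho^2)$, every lossless estimator satisfies, for all large $k$,
$$\sum_i\mathbb E\|\breve x_i(k)-\hat x(k)\|^2\ge c\,(\rho^2/\theta)^k.$$

*Proof.* Statement 1 is proved in Appendix B. For statement 2, take $U$ from Lemma 3 and fix $k$.

Since $R>0$, the measurements up to instant $k$ have a positive density. For Lebesgue-almost every value of them, losslessness therefore holds for all link patterns. Fix such a value. By (L3), each coordinate of $(\breve x_i(k)-\hat x(k))_{i\in\mathcal V}$ is a local vector with zero sum. Apply Lemmas 2 and 3, and then average over the measurements:

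$$
\sum_i\mathbb E\|\breve x_i(k)-\hat x(k)\|^2\ge c\,\theta^{-k}\,\mathbb E\Big\|\sum_{i\in U}\big(\breve x_i^0(k)-\hat x(k)\big)\Big\|^2.\tag{14}
$$

Here $\breve x_i^0$ is the estimate when all links fail, so it depends only on the measurements of sensor $i$.

With $\hat x_i$ as in Lemma 1, we have $\sum_i(\breve x_i^0(k)-m\hat x_i(k))=0$ almost everywhere. The summands depend on disjoint sets of variables. By Fubini's theorem, each is almost everywhere constant. Up to a constant, the vector on the right of (14) is therefore

$$\sum_{t=1}^kM^{k-t}K\Lambda_Uy(t).$$

This equals $G_kx(0)$ plus a term independent of $x(0)$, where $G_k=\sum_{t=1}^kM^{k-t}K\Lambda_UCA^t$. The last expectation in (14) is thus at least $\operatorname{tr}(G_kPG_k^\top)$.

Let $Au=\lambda u$ as in (13). Using $|\lambda|=\rho>1$ and the identity $K=PC^\top R^{-1}$,

$$
\lambda^{-k}G_ku\to(I-M/\lambda)^{-1}PC^\top R^{-1}\Lambda_UCu\ne0.
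$$

Hence $\operatorname{tr}(G_kPG_k^\top)\ge c\rho^{2k}$ for large $k$. ∎

**Remark 2.** Some condition like (13) is needed. If all $C_i$ are equal and $R=I$, then $\breve x_i=m\hat x_i$ is lossless and stable without communication. For unbalanced systems, however, statement 2 applies even if every sensor can observe the whole state alone.

### C. Evaluation of the threshold

The *strength* [17] of the graph with weights $q_e/p_e$ is

$$
\sigma=\min_{\mathcal P}\frac1{|\mathcal P|-1}\sum_{e\text{ between blocks of }\mathcal P}\frac{q_e}{p_e},
$$

where $\mathcal P$ ranges over the partitions of $\mathcal V$ into at least two blocks.

**Theorem 3.** Let $0<p_e<1$ for all $e$.

1. $\Theta=\lim_TJ(T)^{-1/T}=\sup_{T\ge1}J(T)^{-1/T}$.
2. $\Theta\le1+\sigma$. In particular, $\Theta=1/p_*$ if some bridge has failure probability $p_*$, as on any tree.
3. On the complete graph with $p_e\equiv p$, we have $\Theta=1+m(1-p)/(2p)$.
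4. If $p_e\equiv p$, $\ell\ge1$, and no cycle has length at most $2\ell+1$, then
$$\frac1p\le\Theta\le\frac{1+|\mathcal E|p^\ell}{p}.$$

*Proof.* See Appendix C. ∎

**Remark 3.** Without losslessness, $\rho^2p_{\rm cut}<1$ suffices, in line with [10]. Let each sensor forward its newest copy of every $\xi_j$ and propagate it by $S$. The error is at most $c\sum_t\sqrt{\pi(t)}\|S^t\|$ in the norm $\|\cdot\|_2$, and this is finite by (11).

With identical links and edge connectivity $\lambda$, forwarding thus allows $\rho^2<p^{-\lambda}$. In contrast, $\Theta\le|\mathcal E|/((m-1)p)$. Under the assumptions of Theorem 2, redundant links improve only the constant for a lossless estimator, and not the power of $p$.

## VI. Numerical Example

Take the four-sensor ring of [1, Section VI-A], with the unstable eigenvalue as a parameter:

$$
A=\begin{bmatrix}0.9&0\\0&\rho\end{bmatrix},\quad C=\begin{bmatrix}1&0&1&1\\0&1&1&-1\end{bmatrix}^\top,\quad Q=0.25I,\quad R=4I.
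$$

Condition (1) reads $\rho<3$. For $u=\delta_2$, the second entry of (13) is $|U\setminus\{1\}|-3|U|/4\ne0$, so the system is unbalanced. With $p_e\equiv p$, Theorem 3 gives

$$\Theta\le\min\Big\{1+\frac{4(1-p)}{3p},\ \frac1p+4\Big\}.$$

The entries below are computed from the theorems.

| $\rho$ | Condition (1) | Algorithm 1 is stable (large $L$) | No lossless estimator is stable | Forwarding is stable |
|---|---|---|---|---|
| $1.1$ | holds | $p<0.826$ | $p>0.864$ | $p<0.909$ |
| $10$ | fails | $p<1/100$ | $p>1/96$ | $p<1/10$ |

For $\rho=10$, condition (1) gives no guarantee even on reliable links. Algorithm 1 comes within 5% of the largest failure probability that any lossless estimator can tolerate.

## VII. Conclusion

On a reliable connected network, a stable lossless implementation of the Kalman filter needs only scalar messages and no spectral condition. Under independent symmetric link failures, its existence for unbalanced systems with $P,R>0$ is decided by comparing $\rho^2$ with $\Theta$.

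We have not settled the case $\rho^2=\Theta$, and we have no closed form for $\Theta$ on general graphs. The estimator of Theorem 2 uses growing logs and memory, whereas Algorithm 1 has fixed dimension.

## Appendix A. Proof of Lemma 3

Suppose first that $\theta p_{\rm cut}\ge1$, and let $U$ attain $p_{\rm cut}$. With probability $p_{\rm cut}^T$, nothing crosses $\partial U$. The claim then holds with $c=1/m$.

Otherwise, fix $a>1$ with $\Theta<a^2<\theta<1/p_{\rm cut}$. Define

$$
\|\psi\|_a=\sum_{e,t}a^t\|\psi_e(t)\|_2,\qquad \operatorname{tot}\psi=\sum_{t\ge0}B\psi(t).
$$

Each $\psi_e(t)$ ranges over a finite-dimensional space. Hence the flows of finite norm form a Banach space, on which $\operatorname{tot}$ is a bounded map into $L^2$. A flow is *rooted at $j$* if $\psi_e(t)=0$ unless $j$ reaches an endpoint of $e$ in $[0,t)$. Such flows form a closed subspace.

A superscript $[s]$ means that an object is evaluated on the network started at instant $s$. Let $\psi$ be rooted at $l$, and let $\alpha$ be a function of $\mathcal H_l(s)$. By (L1) and (L2), $\alpha\psi^{[s]}$ is a flow. By independence,

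$$
\|\alpha\psi^{[s]}\|_a=a^s\|\alpha\|_2\|\psi\|_a.\tag{15}
$$

This flow is rooted at $j$ if $\alpha=0$ whenever $j$ does not reach $l$ in $[0,s)$.

**Step 1: choice of the cut.** Let $\mathcal Z_0$ be the space of vectors $d$ such that, for every $j$, some finite-norm flow rooted at $j$ has total $d$ almost surely. Call a link *fast* if $b_e\in\mathcal Z_0$, and *slow* otherwise. Let $\mathcal Z\subseteq\mathcal Z_0$ be the span of the fast $b_e$, and let $Y$ be the orthogonal projection onto $\mathcal Z^\perp$.

Suppose the fast links connect the graph. Then for each $j$, some finite-norm flow $\psi^j$ rooted at $j$ has total $\mathbf 1/m-\delta_j$. The columns $\delta_j+\sum_{t<T}B\psi^j(t)$ form a sharing rule, and so $J(T)\le ca^{-2T}$. This contradicts $a^2>\Theta$.

We may therefore take as our cut a component $U$ of the graph of fast links. Note that $\mathbf 1_U\in\mathcal Z^\perp$.

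**Step 2: sensitivity to one link state.** Put

$$
V(T)=\min_{e\text{ slow}}\ \min_\psi\ \mathbb E\Big\|Y\Big(b_e-\sum_{t<T}B\psi(t)\Big)\Big\|^2.
$$

We have $V(T)>0$, because $Yb_e\ne0$ for slow $e$ and all links may fail.

For any $d$ and $\psi$, let $\varepsilon=Y(d-\sum_{t<T}B\psi(t))$. Choose a slow link $f$ and a round $t<T$, and fix all states in rounds $\le t$ except $\gamma_f(t)$. Let superscripts $0,1$ refer to its two values. Then

$$
\varepsilon^0-\varepsilon^1=Y\Big(\phi_f(t)b_f-\sum_{t<t'<T}B(\psi^0-\psi^1)(t')\Big).\tag{16}
$$

By (L2), the later values of $\psi^0-\psi^1$ form a flow of the network started at $t+1$. The conditional mean square of (16) is therefore at least $\phi_f(t)^2V(T-t-1)$. Also,

$$p_f\|\varepsilon^0\|^2+q_f\|\varepsilon^1\|^2\ge p_fq_f\|\varepsilon^0-\varepsilon^1\|^2.$$

Averaging, and using $\mathbb E\psi_f(t)^2=q_f\mathbb E\phi_f(t)^2$, we get

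$$
\mathbb E\|\varepsilon\|^2\ge p_f\,\mathbb E[\psi_f(t)^2]\,V(T-t-1).\tag{17}
$$

We claim that $\inf_T\theta^TV(T)>0$. Steps 3 and 4 assume the contrary and derive a contradiction.

**Step 3: a limiting flow.** The positive sequence $\theta^TV(T)$ attains a new minimum infinitely often. At each such $T$, take a minimizer for $V(T)$ that vanishes on fast links. This is possible because $Y$ annihilates their contributions. By (17),

$$
\mathbb E\psi_f(t)^2\le\frac{V(T)}{p_fV(T-t-1)}\le\frac{\theta^{-t-1}}{p_f},\qquad t<T.
$$

Pass to a subsequence along which the minimizing link $e$ is fixed and every $\psi_f(t)$ converges. The limit has finite norm, since $a^2<\theta$. Along this subsequence $V(T)\to0$, so the uniform bound above gives $Y\operatorname{tot}\psi=Yb_e$.

Let $\mathcal F$ be the set of slow links $e$ for which some finite-norm flow $\psi^e$, supported on slow links, satisfies $Y\operatorname{tot}\psi^e=Yb_e$. We have shown that $\mathcal F\ne\emptyset$.

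Each $\psi^e$ is in fact supported on $\mathcal F$. If $\psi_f^e(t)\not\equiv0$, fix states with $\phi_f(t)\ne0$ and use (16) with $d=b_e$ and $T=\infty$. Both conditioning events have positive probability. Hence $\varepsilon^0=\varepsilon^1=0$, and $\psi^0-\psi^1$ has finite norm. Dividing it by $\phi_f(t)$ shows that $f\in\mathcal F$.

**Step 4: making the flow rooted.** We delay the flow until news of its start has probably spread. Any transfer that is missed is then launched again.

Fix an endpoint $l_f$ of each link $f$. For $j\in\mathcal V$, $e\in\mathcal F$ and a delay $D$, split $(\psi^e)^{[D]}=\psi'+\psi''$. Here $\psi'$ keeps the term $(f,t)$ exactly when $j$ reaches an endpoint of $f$ in $[0,t)$. Both parts are flows, and $\psi'$ is rooted at $j$.

Let $\tau_f$ be the least $s$ such that $j$ reaches $l_f$ in $[0,s)$. It is finite almost surely. Put

$$
\alpha_{f,s}^{j,e}=1_{\{\tau_f=s\}}\sum_{t<s}\psi_f''(t).
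$$

This is a function of $\mathcal H_{l_f}(s)$. Since $\psi_f''(t)=0$ for $t\ge\tau_f$,

$$
Yb_e=Y\operatorname{tot}\psi'+\sum_{f\in\mathcal F}\sum_s\alpha_{f,s}^{j,e}\,Yb_f.\tag{18}
$$

For $D\le t<s$, the event $\tau_f=s$ implies that $j$ reaches $l_f$ neither in $[0,D)$ nor in $[t+1,s-1)$. The term $(f,t)$ of $(\psi^e)^{[D]}$ depends only on rounds $D,\dots,t$. These three sets of rounds are disjoint. With $\pi(-1)=1$, it follows that

$$
\|1_{\{\tau_f=s\}}\psi_f''(t)\|_2\le\sqrt{\pi(D)\,\pi(s-t-2)}\ \|\psi_f^e(t-D)\|_2.
$$

Summing gives

$$
\sum_{f,s}a^s\|\alpha_{f,s}^{j,e}\|_2\le a^D\sqrt{\pi(D)}\ \|\psi^e\|_a\sum_{r\ge1}a^r\sqrt{\pi(r-2)}.\tag{19}
$$

By (11) and $a^2p_{\rm cut}<1$, we can choose $D$ so that the right side is at most $1/2$ for all $j$ and $e$.

Consider the equations

$$
\Psi^{j,e}=\psi'^{\,j,e}+\sum_{f\in\mathcal F}\sum_s\alpha_{f,s}^{j,e}\,(\Psi^{l_f,f})^{[s]}
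$$

for finite-norm flows $\Psi^{j,e}$ rooted at $j$. By (15) and (19), the right side is a contraction in the norm $\max_{j,e}\|\Psi^{j,e}\|_a$. A solution therefore exists.

By (18), the errors $\varepsilon^{j,e}=Y(b_e-\operatorname{tot}\Psi^{j,e})$ satisfy

$$\varepsilon^{j,e}=\sum_{f,s}\alpha_{f,s}^{j,e}(\varepsilon^{l_f,f})^{[s]}.$$

Independence and (19) give $\max\|\varepsilon^{j,e}\|_2\le\frac12\max\|\varepsilon^{j,e}\|_2$, so all these errors vanish. Consequently,

$$
b_e-\operatorname{tot}\Psi^{j,e}=(I-Y)b_e-\sum_{f,t}\Psi_f^{j,e}(t)\,(I-Y)b_f.
$$

Every vector $(I-Y)b_f$ lies in $\mathcal Z_0$. Add to $\Psi^{j,e}$ a finite-norm flow rooted at $j$ with total $(I-Y)b_e$. For each $f$, also fix a finite-norm flow rooted at $l_f$ with total $(I-Y)b_f$. Add a copy of it at every instant $t+1$, with weight $-\Psi_f^{j,e}(t)$.

By (15), the resulting flow has finite norm. It is rooted at $j$, and its total is $b_e$. As $j$ was arbitrary, $e$ is fast. This contradicts $e\in\mathcal F$ and proves the claim.

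**Step 5: conclusion.** We now have $V(T)\ge c\theta^{-T}$. For any $d$, $\psi$ and $T$, (17) yields $\|\psi_f(t)\|_2\le c\,\theta^{(T-t)/2}\|\varepsilon\|_2$ on slow links. Hence

$$
\|Yd\|\le\|\varepsilon\|_2+\sqrt2\sum_{f\text{ slow}}\sum_{t<T}\|\psi_f(t)\|_2\le c\,\theta^{T/2}\|\varepsilon\|_2.
$$

The lemma follows from $|\mathbf 1_U^\top d|\le\sqrt m\,\|Yd\|$ and $\|Y\|\le1$. ∎

## Appendix B. Proof of Theorem 2, Statement 1

Choose $\theta$ with $\max(1,\rho^2)<\theta<\Theta$. Then $J(T)\le c\theta^{-T}$ and $\theta p_{\rm cut}<1$. Fix an optimal sharing rule $W^{(T)}$ for each horizon $T$.

**Distribution of the data.** Use frames of length $L$ and the code (6), now with $\nu=mN$. Each sensor $j$ issues packets at frame boundaries $k_1<k_2<\cdots$, which depend on $j$. With $k_0=0$ and $k_1=L$, its $r$th packet is

$$
d_{j,r}=\sum_{k_{r-1}\le t<k_r}S^{k_r-1-t}z_j(t).
$$

Sensors store all packets that they decode. In each frame, a sensor encodes the newest packet it holds from each of the $m$ sources, using zero if it has none. The instant $k_{r+1}$ is the first boundary after $k_r$ at which the logs known to $j$ show that every sensor holds $d_{j,r}$.

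By induction over frames and (L1), the indices of the packets held by a sensor are a function of its log. So this definition is valid, and a receiver can identify the packets it decodes.

A *sweep* is a shortest run of frames, from a given boundary, in which every sensor reaches every other through passing links, using at most one link per frame. One sweep starting at or after $k_r$ delivers $d_{j,r}$ to everyone. A second sweep informs $j$ of this.

For $k_{r-1}\le t<k_r$, put $\tau_j(t)=k_{r+1}$. Then $\tau_j(t)$ is no later than the end of four consecutive sweeps that start at the first boundary after $t$.

The lengths of these sweeps, counted in frames, are i.i.d. Their tails obey (11) with $p_{\rm cut}$ replaced by

$$
\tilde p=\max_U\prod_{e\in\partial U}\mathbb P(e\text{ does not pass})\le cL^{\nu|\mathcal E|}p_{\rm cut}^L,
$$

where $c$ does not depend on $L$. Choose $L$ with $\tilde p\,\theta^L<1$. Then

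$$
\sup_{j,t}\mathbb E\,\theta^{\tau_j(t)-t}<\infty.\tag{20}
$$

**The estimates.** Write $\tau=\tau_j(t)$. If $k\ge\tau$, let $h^j(t,k)$ be column $j$ of $W^{(k-\tau)}$, evaluated on the rounds $[\tau,k)$. Otherwise let $h^j(t,k)=\delta_j$. Set $\breve x_i=mH\eta_i$, where

$$
\eta_i(k)=\sum_j\sum_{t<k}h_i^j(t,k)\,S^{k-1-t}z_j(t).
$$

Sensor $i$ can compute this vector. It knows its own terms. For $j\ne i$, the terms with $k_{r-1}\le t<k_r$ share one coefficient, which multiplies $S^{k-k_r}d_{j,r}$. That coefficient is zero unless $j$ reaches $i$ in $[k_{r+1},k)$. By (L1) and (L2), sensor $i$ can recognize this event, and it then knows $k_r$, $k_{r+1}$ and the coefficient. It also holds the packet.

Each $h^j(t,k)$ sums to one, so the estimator is lossless. The event $\tau=s$ depends only on rounds before $s$. Conditioning on $\tau$ and using (20),

$$
\mathbb E\|h^j(t,k)-\mathbf 1/m\|^2\le c\,\mathbb E\,\theta^{\tau-k}\le c\,\theta^{t-k}.
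$$

This also covers $\tau>k$, where the squared distance is at most one. The coefficients are independent of the $z_j$, so Minkowski's inequality gives

$$
\|\eta_i(k)-\bar\xi(k)\|_2\le c\sum_{t<k}\theta^{(t-k)/2}\|S^{k-1-t}\|.
$$

The right side is bounded because $\rho^2<\theta$. ∎

## Appendix C. Proof of Theorem 3

**Statement 1.** Run copies $W_1,W_2,\dots$ of an optimal rule on consecutive blocks of $T$ rounds. By (L1) and (L2), their products are sharing rules. For $d\perp\mathbf 1$, the vector $h_r=W_r\cdots W_1d$ is local and has zero sum. It equals $d$ when all links fail. Since $h_r=(W_r-\Pi)h_{r-1}$,

$$
\mathbb E\|h_r\|^2\le J(T)^r\|d\|^2.\tag{21}
$$

Given $\theta>\Theta$, take $U$ from Lemma 3 and choose $d$ with $\mathbf 1_U^\top d\ne0$. Lemmas 2 and 3 give $\mathbb E\|h_r\|^2\ge c\theta^{-rT}$. Letting $r\to\infty$ and then $\theta\downarrow\Theta$, we obtain $J(T)\ge\Theta^{-T}$. Together with (12), this proves the statement.

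**Statement 2.** We let the flow depend on the entire past and use the Riccati recursion for control with multiplicative noise, as in [18].

Take a partition attaining $\sigma$, with $r+1$ blocks. Let the rows of $Z\in\mathbb R^{r\times m}$ be an orthonormal basis of the vectors that are constant on blocks and orthogonal to $\mathbf 1$. Put $\beta_e=Zb_e$. This is nonzero exactly for links between blocks, and the sums below run over those links.

For $X>0$, $\zeta\in\mathbb R^r$ and numbers $\phi_e$, write $\|\zeta\|_{X^{-1}}^2=\zeta^\top X^{-1}\zeta$. Then

$$
\begin{aligned}
\mathbb E\Big\|\zeta-\sum_e\gamma_e\phi_e\beta_e\Big\|_{X^{-1}}^2
&=\Big\|\zeta-\sum_eq_e\phi_e\beta_e\Big\|_{X^{-1}}^2+\sum_ep_eq_e\phi_e^2\|\beta_e\|_{X^{-1}}^2\\
&\ge\zeta^\top(X^+)^{-1}\zeta,
\end{aligned}\tag{22}
$$

where minimization over the $\phi_e$ gives

$$
X^+=X+\sum_e\frac{q_e}{p_e}\,\frac{\beta_e\beta_e^\top}{\beta_e^\top X^{-1}\beta_e}.
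$$

We have $\operatorname{tr}(X^{-1}X^+)=r(1+\sigma)$. By the inequality of arithmetic and geometric means, $\det X^+\le(1+\sigma)^r\det X$.

Set $X_0=I$ and $X_{t+1}=X_t^+$. Apply Lemma 2 to each column of an optimal rule, and use (22) conditionally, from the last round backwards. This yields

$$
J(T)\ge\sum_j(Z\delta_j)^\top X_T^{-1}Z\delta_j=\operatorname{tr}X_T^{-1}\ge r(\det X_T)^{-1/r}\ge(1+\sigma)^{-T}.
$$

Hence $\Theta\le1+\sigma$. A bridge with failure probability $p_*$ gives $1+\sigma\le1/p_*$, and Proposition 1 supplies the reverse bound.

**Statement 3.** Write $q=1-p$. The partition into singletons gives $\Theta\le1+mq/(2p)$.

For the reverse bound, use ordinary consensus: $W=I-\alpha\sum_e\gamma_eb_eb_e^\top$, with $\alpha=1/(mq+2p)$. On $\mathbf 1^\perp$, the matrix $\mathbb E[W^\top W]$ acts as the scalar

$$
1-2\alpha mq+\alpha^2(m^2q^2+2mpq)=\frac{2p}{mq+2p}.
$$

A product of $T$ independent copies shows that $J(T)\le(m-1)\big(2p/(mq+2p)\big)^T$.

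**Statement 4.** The lower bound is Proposition 1. For the upper bound, let $1<\theta<\Theta$ and choose $T$ with $\theta^TJ(T)<1$. Take $h_r$ as in (21), with $d\ne0$.

A sharing rule is the identity when all links fail. Hence the flows that Lemma 2 constructs for $h_1,h_2,\dots$ extend one another. In block $r$ they satisfy $|\phi_e(t)|\le c\|h_{r-1}\|$. By (21), we obtain one flow with

$$\operatorname{tot}\psi=d,\qquad 0<\sum_{e,t}\theta^t\,\mathbb E\phi_e(t)^2<\infty.$$

Split $\psi_e(t)=q\phi_e(t)+\omega_e(t)$, where $\omega_e(t)=(\gamma_e(t)-q)\phi_e(t)$. The $\omega_e(t)$ have zero mean and are mutually orthogonal. For $\omega_e(t)\not\equiv0$, define

$$
\kappa_{f,t'}^{e,t}=-\frac{\mathbb E[q\phi_f(t')\,\omega_e(t)]}{\mathbb E\omega_e(t)^2}.
$$

Multiplying $\operatorname{tot}\psi=d$ by $\omega_e(t)$ and taking expectations gives

$$
b_e=\sum_{f,t'}\kappa_{f,t'}^{e,t}\,b_f.\tag{23}
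$$

Let $\operatorname{dist}(e,f)$ be the least distance between an endpoint of $e$ and an endpoint of $f$. If $t'\le t+\operatorname{dist}(e,f)$, then $\phi_f(t')$ does not depend on $\gamma_e(t)$, and the coefficient vanishes.

The links at distance less than $\ell$ from $e$ form a tree, since otherwise there would be a cycle of length at most $2\ell+1$. Delete $e$ from this tree, and let $U$ be the vertex set of one of the two parts. Every link of $\partial U$ other than $e$ has distance at least $\ell$ from $e$. Multiply (23) by $\mathbf 1_U^\top$ and apply the Cauchy–Schwarz inequality:

$$
1\le\frac{1+|\mathcal E|\theta^{-\ell}}{\theta-1}\sum_{f,t'}\theta^{t'-t}\big(\kappa_{f,t'}^{e,t}\big)^2.\tag{24}
$$

On the other hand, Bessel's inequality gives

$$
\frac qp\,\mathbb E\omega_f(t')^2=\mathbb E\big(q\phi_f(t')\big)^2\ge\sum_{e,t}\big(\kappa_{f,t'}^{e,t}\big)^2\,\mathbb E\omega_e(t)^2.
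$$

Multiply by $\theta^{t'}$, sum over $(f,t')$, and use (24). After cancelling the finite positive factor $\sum_{e,t}\theta^t\mathbb E\omega_e(t)^2$, we get

$$
\theta-1\le\frac qp\big(1+|\mathcal E|\theta^{-\ell}\big).
$$

Let $\theta\uparrow\Theta$ and use $\Theta\ge1/p$. Then $\Theta\le(1+|\mathcal E|p^\ell)/p$. ∎
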